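# A polynomial-time approximation scheme for take-or-leave minimization with two weights per item and polynomially growing leaving costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a take-or-leave problem each of $n$ ordered items is taken or left, at a cost that is a non-decreasing function of the weight accumulated on the chosen side. The taken items obey nested knapsack constraints. Halman, Kellerer and Strusevich gave an FPTAS for arbitrary non-decreasing taking costs and leaving costs of fixed polynomial growth, when the costs and the constraints use the same weights. We ask what can be achieved if the two weights differ. Under the same assumptions on the costs, we give a PTAS with running time $n^{O(1/\varepsilon)}L^{O(1)}$, where $L$ is the input length. There is no FPTAS unless $P=NP$, and the order of the exponent is optimal under the Exponential Time Hypothesis. With a third weight, even a $2^n$-approximation is NP-hard. For any fixed number of weights, we obtain PTASs for minimization with constant leaving costs and for maximization with taking profits of fixed polynomial growth.

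**Keywords:** Combinatorial optimization; Non-linear Boolean programming; Nested constraints; Dynamic programming; PTAS

## 1. Introduction

An accepted activity often consumes one resource while its cost is driven by another. We study this situation in the take-or-leave model of Halman, Kellerer, and Strusevich (2018). Each item of $N=\{1,\dots,n\}$, $n\ge2$, has positive integer weights $\alpha_j$ and $\beta_j$. Put $x_j=1$ if item $j$ is taken and $x_j=0$ if it is left. The problem is

$$
\begin{aligned}
\text{Minimize}\quad &Z=\sum_{j=1}^n f_j\Big(\sum_{i=1}^j\beta_ix_i\Big)x_j+\sum_{j=1}^n g_j\Big(\sum_{i=1}^j\beta_i(1-x_i)\Big)(1-x_j)\\
\text{subject to}\quad&\sum_{j=1}^k\alpha_jx_j\le d_k,\quad 1\le k\le n,\qquad \mathbf x\in\{0,1\}^n,
\end{aligned}\tag{1}
$$

where $0\le d_1\le\dots\le d_n$. Throughout, cost functions are defined for all non-negative integer arguments, take non-negative integer values, are non-decreasing, and can be evaluated in polynomial time. We write $L$ for the input length and $Z^*$ for the optimum. The leaving costs have *polynomial growth* if, for a fixed positive integer $r$,

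$$g_j(t')\le (t'/t)^r g_j(t),\qquad 1\le t\le t',\ j\in N.\tag{2}$$

The taking costs $f_j$ may have arbitrary jumps. Two examples show how several weights arise.

### 1.1. Helicopter pickup with a payload limit

Two helicopters collect groups of workers from offshore installations. Group $j$ has $\beta_j$ members and, with its equipment, mass $\alpha_j$. The risk of a flight leg depends on the number of people on board, whereas the first helicopter is limited by payload. Minimizing total risk is an instance of (1).

### 1.2. Customer orders with due dates

An order needs processing on each of $m$ dedicated machines and incurs a penalty if some part misses its due date. Number the orders by due date. A set of orders can be completed on time exactly when it satisfies one system of nested constraints for each machine. Minimizing the weighted number of tardy orders is therefore a take-or-leave problem with $m$ weights per item.

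### 1.3. Results

A *polynomial-time approximation scheme* (PTAS) finds a feasible solution with relative error at most $\varepsilon$, in polynomial time for each fixed $\varepsilon\in(0,1]$. It is an FPTAS if the time is also polynomial in $1/\varepsilon$.

For $\alpha=\beta$, Theorem 1 of Halman et al. (2018) gives an FPTAS under (2). Their Section 5.3 introduces problem (1) with growth conditions on both $f_j$ and $g_j$, and their Section 5 remarks that either condition can be removed. Unless $P=NP$, neither removal is compatible with an FPTAS (Theorem 2 below). This raises the question of whether (1), under (2) alone, can be approximated at all.

Our main result, Theorem 1, is a PTAS for this problem with running time $n^{O(1/\varepsilon)}L^{O(1)}$. It satisfies all constraints exactly and allows weights of any size. Theorem 2 shows that, under standard complexity assumptions, the exponent has the right order and a third weight cannot be added. Theorems 3 and 4 give two settings in which any fixed number of weights can be handled. The first includes the problem of Section 1.2.

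Section 2 reviews related work and Section 3 develops the tools. Section 4 presents the scheme, Section 5 the lower bounds, and Section 6 the extensions.

## 2. Approaches to PTAS design

For a single weight, FPTASs are known for the weighted number of tardy jobs (Gens & Levner, 1981), the symmetric quadratic knapsack problem (Kellerer & Strusevich, 2010), and multiperiod knapsack problems (Gao, Birge, & Gupta, 2021). The usual method is dynamic programming (DP) in which one load is kept exactly, by dominance, and everything else is rounded. The geometric rounding scheme of Halman et al. (2018) also protects one load by dominance. In (1) two loads need such protection: the $\alpha$-load because of the constraints, and the $\beta$-load because $f_j$ may jump.

For a linear objective and a fixed number of constraints, Frieze and Clarke (1984) obtain a PTAS by enumerating expensive items and rounding a basic solution of a linear program. Already two constraints exclude an FPTAS unless $P=NP$ (Magazine & Chern, 1984). Finer lower bounds are due to Kulik and Shachnai (2010) and Jansen, Land, and Land (2016). For tardy orders, Lin and Kononov (2007) exclude an FPTAS on two machines. We know of no earlier PTAS for that problem with arbitrary due dates and penalties.

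Problem (1) has $n$ constraints and a non-convex objective, so rounding a basic solution does not apply directly. We use another familiar idea: weights can be rounded if the solution has slack. See Bringmann, Kulik, and Węgrzycki (2026) for a recent use in multidimensional knapsack. Here slack is created by leaving extra items. It is needed in all $n$ prefixes, at widely different scales, and has to be paid for from one budget. Moreover, each extra item raises the later leaving costs.

We resolve these difficulties by combining duality for interval covering with a counting argument in the style of Kraft's inequality. The outcome is a rounding grid of polynomial size that is adapted to the instance.

## 3. Grids, corners and questionnaires

For $X\subseteq N$ write $X_k=X\cap\{1,\dots,k\}$ and $\beta(X)=\sum_{j\in X}\beta_j$, and put $B_k=\beta(N_k)$. A solution is identified with its set of *left* items. In this section zero weights are allowed. Define

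$$\varphi(z)=(\min\{1,z\})^2,\qquad \varphi(\infty)=1.$$

### 3.1. Rounding to a grid

A *grid* $\mathcal G$ is a finite set of non-negative integers containing $0$. The *rounded loads* of $X$ are defined as follows. Put $\ell_0(X)=0$. If $j\notin X$, put $\ell_j(X)=\ell_{j-1}(X)$. If $j\in X$, let $\ell_j(X)$ be the largest grid point not exceeding $\ell_{j-1}(X)+\beta_j$. By induction, $\ell_j(X)\le\beta(X_j)$, and $\ell_j(X)$ does not decrease when $X$ is enlarged.

For $H\subseteq N$ and a real $\Delta\ge0$, let $\tau=\lfloor\Delta/n\rfloor+1$ and

$$\mathcal G(H,\Delta)=\{\beta(H_j)+t\tau:\ j=0,\dots,n,\ \ t=0,\dots,80n^3\}.$$

**Lemma 1.** *If $\mathcal G\supseteq\mathcal G(H,\Delta)$, $H\subseteq X_k$ and $\beta(X_k\setminus H)\le80n^2\Delta$, then $\ell_k(X)\ge\beta(X_k)-\Delta$.*

**Proof.** For $0\le j\le k$ put

$$v_j=\beta(H_j)+\tau\sum_{i\in X_j\setminus H}\lfloor\beta_i/\tau\rfloor.$$

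Since $\tau>\Delta/n$, the sum is at most $80n^3$, so $v_j\in\mathcal G$. We have $v_j=v_{j-1}$ for $j\notin X$ and $v_j\le v_{j-1}+\beta_j$ for $j\in X$. Hence $\ell_j(X)\ge v_j$ by induction. Finally, $\beta(X_k)-v_k\le n(\tau-1)\le\Delta$. □

### 3.2. Hitting corners

Some items are designated as *candidates*. Candidate $u$ has a height $h_u$ and a price $p_u\ge0$. A *corner* is a pair $(k,\sigma)$ with $k\in N$ and $\sigma\ge0$. Candidate $u$ *hits* this corner if $u\le k$ and $h_u>\sigma$.

Suppose that a finite set $\mathcal C$ of corners is to be hit. A corner $(k,\sigma)$ is redundant if another corner $(k',\sigma')$ has $k'\le k$ and $\sigma'\ge\sigma$. The non-redundant corners can be listed so that

$$k_1<\dots<k_q,\qquad \sigma_1<\dots<\sigma_q.\tag{3}$$

Each candidate hits consecutive corners of this list. Interval matrices are totally unimodular (Schrijver, 1986), which gives the following.

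**Property 1.** *If all corners can be hit, the minimum price of a hitting set equals the optimum of the linear programming relaxation.*

The next lemma describes what happens if hitting is expensive. It involves an arbitrary finite list of *marks*, which are pairs $(h,w)$ of a height and a value $w\ge0$.

**Lemma 2.** *Let the marks have total value $W$, and let $Y>0$. Suppose that no set of candidates of total price at most $Y$ hits all of $\mathcal C$. Then there are a corner $(k,\sigma)\in\mathcal C$ and a non-decreasing function $\rho:(\sigma,\infty)\to(0,Y]$ such that*

$$\rho(h_u)\le p_u\quad\text{for every candidate $u$ that hits }(k,\sigma),\tag{4}$$

$$\sum_{\text{marks }(h,w):\ h>\sigma}\varphi\big(w/\rho(h)\big)\le 2W/Y.\tag{5}$$

**Proof.** There are numbers $y_1,\dots,y_q\ge0$ on the corners (3), with sum $Y$, such that the corners hit by any candidate $u$ carry at most $p_u$ in total. Indeed, if one of these corners is hit by no candidate, put all of $Y$ on it. Otherwise apply Property 1 and scale down an optimal dual solution.

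For each $c$ with $y_c>0$ and each $h>\sigma_c$, define

$$\rho_c(h)=\sum_{c'\ge c:\ \sigma_{c'}<h}y_{c'}.$$

This function is non-decreasing, with values in $[y_c,Y]$. A candidate $u$ that hits corner $c$ hits every corner counted in $\rho_c(h_u)$. Thus (4) holds for each such $c$.

Fix a mark $(h,w)$. The intervals $(\rho_c(h)-y_c,\rho_c(h)]$, over the indices with $y_c>0$ and $\sigma_c<h$, are disjoint. Since $\varphi(w/t)$ is non-increasing in $t$, summing over these indices gives

$$\sum_c y_c\,\varphi\big(w/\rho_c(h)\big)\le\int_0^\infty\varphi(w/t)\,dt=2w.$$

Now sum over the marks. The average of the left side of (5), with weights $y_c/Y$, is at most $2W/Y$. Hence some $c$ satisfies (5). □

### 3.3. Counting runs of a questionnaire

A *questionnaire* is a deterministic procedure that asks at most $2n$ yes-or-no questions. Each question has a price $\pi\in[Y/n,\infty]$. Both the question and its price may depend on earlier answers. During a run we maintain a *level* $\lambda$, initially $Y$, and a *charge*, initially $0$:

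- the answer "no" replaces $\lambda$ by $\min\{\lambda,\pi\}$;
- the answer "yes" adds $\varphi(\pi/\lambda)$ to the charge.

**Lemma 3.** *At most $4n^2(2n)^Q$ complete runs have charge at most $Q$.*

**Proof.** Answer at random. With $z=\varphi(\pi/\lambda)$, say "no" with probability $(1-\frac1{2n})z$. By convexity of $z\mapsto(2n)^{-z}$, the probability of "yes" is

$$1-z+\frac z{2n}\ge(2n)^{-z}.$$

At a "no", $z$ is the squared ratio of the new level to the old one. The level never falls below $Y/n$, so the product of these values of $z$ is at least $n^{-2}$. Also $(1-\frac1{2n})^{2n}\ge\frac14$. Each run of charge at most $Q$ therefore has probability at least $\frac14n^{-2}(2n)^{-Q}$. These probabilities sum to at most $1$. □

The runs can be listed by depth-first search, abandoning a branch when its charge exceeds $Q$. Every retained partial run extends to a counted run by answering "no" from then on. Hence the search visits $O(n)$ nodes per counted run.

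## 4. Minimization problem: PTAS by an adapted grid

### 4.1. PTAS design

Assume (2), and set

$$\delta=\frac{\varepsilon}{6\cdot9^r},\qquad Q=\frac{2(2^{r+1}+49)}{\delta},\qquad \xi=\frac{\delta}{2rn}.$$

For a guess $U$ of the optimum, put $Y=\delta U$ and $\eta=Y/n$. Let $\lceil z\rceil_\eta$ denote the smallest multiple of $\eta$ that is at least $z$.

The set $\mathcal T_k$ of *thresholds* contains $0$ and, for each $t=0,\dots,\lceil n/\delta\rceil$, the smallest $T\in\{0,\dots,B_k\}$ with $f_k(B_k-T)\le t\eta$, if there is one. It is found by binary search. Let $\Sigma$ consist of $0$ and the powers of two from $1$ up to $16n^2B_n$.

The following questionnaire tries to identify the heavy items of a solution whose left load at $k$ lies in $[T,T+\sigma]$. It works backwards from the threshold, so that it can estimate the load, and hence the leaving cost, at every item it considers. It cannot know how much an item raises later costs. Questions about "blocked" types will single out the few cases where this effect matters.

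**Procedure Decode$(k,T,\sigma)$**

**Step 1.** Set $H=\emptyset$ and $R=T+\sigma$.

**Step 2.** If $R\le4\sigma$, return $H$. Otherwise select the item $e\le k$ of largest index that has not been selected before and satisfies $R/(4n)<\beta_e\le R$. If there is none, return $H$.

**Step 3.** Compute $\hat b=\beta(H_e)+R$. The *type* of $e$ is $(s,i)=(\lceil\log_2\beta_e\rceil,\lceil\log_2\hat b\rceil)$. If this type has not occurred before, ask "Is this type blocked?" at price $\infty$.

**Step 4.** Ask "Is $e$ left?" at price $\infty$ if its type is blocked, and at price $2g_e(\hat b)+\eta$ otherwise. On "yes", add $e$ to $H$ and subtract $\beta_e$ from $R$. Go to Step 2.

The DP uses states $(j,\ell,\bar\ell,z,a)$. Here $\ell$ and $\bar\ell$ are lower and upper estimates of the left $\beta$-load, $z$ is a *nominal cost*, and $a$ is the exact taken $\alpha$-load.

**Algorithm EpsGrid**

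**Step 1.** Perform Steps 2 and 3 for $U=1,2,4,\dots$, up to the first of these values that is at least $\sum_jg_j(B_j)$.

**Step 2.** For all $k\in N$, $T\in\mathcal T_k$ and $\sigma\in\Sigma$, list the runs of Decode$(k,T,\sigma)$ of charge at most $Q$. Let $\mathcal G$ be the union of the sets $\mathcal G(H,\sigma/(16n^2))$ over all these runs, where $H$ is the returned set.

**Step 3.** Start from $(0,0,0,0,0)$. For $j=1,\dots,n$, extend each stored state in the following ways.

(a) *Take $j$*, provided that $a+\alpha_j\le d_j$. Add $\alpha_j$ to $a$ and $\lceil f_j(B_j-\ell)\rceil_\eta$ to $z$.

(b) *Leave $j$.* Replace $\ell$ by $\ell+\beta_j$ rounded down to $\mathcal G$. Replace $\bar\ell$ by $\bar\ell+\beta_j$ rounded up to $\{\lfloor(1+\xi)^i\rfloor:i=0,1,\dots\}$. Then add $\lceil g_j(\bar\ell)\rceil_\eta$ to $z$.

Discard states with $z>2U$. Among states that agree in $(j,\ell,\bar\ell,z)$, keep one with the smallest $a$.

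**Step 4.** Recover the solutions of all final states by backtracking, and output one with the smallest true cost.

### 4.2. Analysis

Let $U$ be the first of $1,2,4,\dots$ with $U\ge Z^*$. It is tried, because leaving all items is feasible. Fix an optimal left set $S$ and put $b_j=\beta(S_j)$.

For $k\in S$ put $T_k=0$. For $k\notin S$ let $T_k$ be the smallest non-negative integer with

$$f_k(B_k-T_k)\le\lceil f_k(B_k-b_k)\rceil_\eta.\tag{6}$$

In both cases $T_k\in\mathcal T_k$ and $T_k\le b_k$.

Call a corner $(k,\sigma)$ *relevant* if $\sigma\in\Sigma$ and $\sigma\ge b_k-T_k$. For such a corner, a run of Decode$(k,T_k,\sigma)$ is *faithful* if "Is $e$ left?" is answered "yes" exactly for the selected items that lie in $S$. Questions about types may be answered arbitrarily.

**Lemma 4.** *In a faithful run for a relevant corner $(k,\sigma)$:*

1. *every selected item $e$ satisfies $\hat b/2\le b_e\le\hat b$, $\ \beta_e\le2b_e$ and $n\beta_e>\sigma$;*
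2. *if $u$ is selected before $e$, then $\beta_e<4n\beta_u$;*
3. *the returned set satisfies $H\subseteq S_k$ and $\beta(S_k\setminus H)\le4\sigma$.*

**Proof.** Throughout the run, $H\subseteq S_k$ and

$$R-\beta(S_k\setminus H)=T_k+\sigma-b_k\in[0,\sigma].$$

Suppose that $R>4\sigma$ in Step 2. Then $3R/4<\beta(S_k\setminus H)\le R$. The items of $S_k\setminus H$ have not been selected, and each weighs at most $R$. Those weighing at most $R/(4n)$ have total weight at most $R/4$. Hence an item $e$ is found. The run can therefore stop only with $R\le4\sigma$, which proves part 3.

By the choice of $e$, all items of $S_k\setminus H$ with larger index weigh at most $R/(4n)$. Thus $R/2\le\beta(S_e\setminus H)\le R$. Adding $\beta(H_e)$ gives $\hat b/2\le b_e\le\hat b$. Moreover, $\beta_e\le R\le\hat b\le2b_e$ and $n\beta_e>R/4>\sigma$. This proves part 1.

Part 2 holds because $R<4n\beta_u$ when $u$ is selected, and $R$ never increases. □

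To measure the effect of an extra left item on later costs, define the non-increasing function

$$\mu(t)=\sum_{j\in S:\ b_j\ge t}\frac{g_j(b_j)}{b_j}.$$

The candidates are the items $u\notin S$ with $\beta_u\le2b_u$. Their heights and prices are

$$h_u=4n^2\,2^{\lceil\log_2\beta_u\rceil},\qquad p_u=g_u(b_u)+\beta_u\mu(b_u).$$

Call a relevant corner *bad* if all its faithful runs have charge greater than $Q$.

**Lemma 5.** *Some set of candidates of total price at most $Y$ hits all bad corners.*

**Proof.** For integers $0\le s\le i$ with $2^i\le4B_n$, put $\nu(s,i)=2^{s+1}\mu(2^{i-2})$. If an item $e$ receives type $(s,i)$ in a faithful run, then $s\le i$, $\beta_e\le2^s<2\beta_e$, and $b_e\le2^i<4b_e$ by Lemma 4. Therefore

$$2\beta_e\mu(b_e)\le\nu(s,i)\le4\beta_e\mu(b_e/4).\tag{7}$$

Introduce a mark $(4n^22^s,\nu(s,i))$ for each pair $(s,i)$ as above. For each $e\in S$ introduce a mark $(n\beta_e,w_e)$, where

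$$w_e=2^{r+1}g_e(b_e)+\eta+4\beta_e\mu(b_e/4).$$

Changing the order of summation gives

$$\sum_{s,i}\nu(s,i)\le\sum_{j\in S}\frac{g_j(b_j)}{b_j}\sum_{i\ge0:\ 2^{i-2}\le b_j}2^{i+2}\le32U,$$

$$\sum_{e\in S}4\beta_e\mu(b_e/4)=4\sum_{j\in S}\frac{g_j(b_j)}{b_j}\sum_{e\in S:\ b_e\le4b_j}\beta_e\le16U.$$

In the second line, the inner sum runs over an initial segment of $S$, and equals $b_e$ for the last item $e$ of that segment. It is thus at most $4b_j$. Since $n\eta\le U$, the marks have total value $W\le(2^{r+1}+49)U$, and so $2W/Y\le Q$.

Suppose that the lemma fails. Lemma 2 yields a bad corner $(k,\sigma)$ and a function $\rho$. Consider the faithful run for this corner that declares a type $(s,i)$ blocked exactly when

$$\rho(4n^22^s)\le\nu(s,i).\tag{8}$$

For each selected item we have $4n^22^s\ge n\beta_e>\sigma$, so all values of $\rho$ used here and below are defined. We show that each "yes" is charged at most the term of a distinct mark in (5).

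*A type is declared blocked.* The charge is $1$. By (8), the mark of this type contributes $1$.

*An item $e\in S$ has a blocked type $(s,i)$.* The charge is $1$. By (7) and (8),

$$\rho(n\beta_e)\le\rho(4n^22^s)\le\nu(s,i)\le w_e,$$

so the mark of $e$ contributes $1$.

*An item $e\in S$ has an unblocked type.* By (2) and Lemma 4, the price of its question is at most $2^{r+1}g_e(b_e)+\eta\le w_e$. It remains to show that the current level satisfies $\lambda\ge\rho(n\beta_e)$. This is clear if $\lambda=Y$.

Otherwise, $\lambda$ is the price of the question about an earlier selected item $u\notin S$ of unblocked type. In particular, $\lambda\ge2g_u(b_u)$. By Lemma 4, $u$ is a candidate and hits $(k,\sigma)$. Since (8) fails for its type, (7) gives $\beta_u\mu(b_u)<\rho(h_u)/2$. Now (4) implies

$$\rho(h_u)\le g_u(b_u)+\rho(h_u)/2,$$

and hence $\rho(h_u)\le2g_u(b_u)\le\lambda$. By part 2 of Lemma 4, $n\beta_e<4n^2\beta_u\le h_u$. Thus $\rho(n\beta_e)\le\lambda$, as required.

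By (5), the run has charge at most $Q$. This contradicts the fact that the corner is bad. □

**Lemma 6.** *There is a set $X\supseteq S$ whose rounded loads on the grid of Step 2 satisfy $\ell_k(X)\ge T_k$ for all $k$, and for which*

$$\sum_{j\in X}g_j(\beta(X_j))\le\sum_{j\in S}g_j(b_j)+9^rY.\tag{9}$$

**Proof.** Let $E$ be an inclusion-minimal set with the properties in Lemma 5, and put $X=S\cup E$.

If $u<u'$ belong to $E$ and $h_u\ge h_{u'}$, then $u'$ can be removed. Hence the heights strictly increase along $E$, and so at least double at each step. If $u$ is the last item of $E_j$, it follows that

$$\beta(E_j)\le2\cdot2^{\lceil\log_2\beta_u\rceil}\le4\beta_u\le8b_u\le8b_j.$$

Thus $\beta(X_j)\le9b_j$ for all $j$. For $u\in E$ we have $b_u\ge1$, and (2) gives $g_u(\beta(X_u))\le9^rg_u(b_u)$.

By convexity, $(1+z)^r\le1+9^rz$ for $0\le z\le8$. By (2), the total cost of the items of $S$ therefore increases by at most

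$$9^r\sum_{j\in S}g_j(b_j)\frac{\beta(E_j)}{b_j}
=9^r\sum_{u\in E}\beta_u\sum_{j\in S:\ j>u}\frac{g_j(b_j)}{b_j}
\le9^r\sum_{u\in E}\beta_u\mu(b_u).$$

The whole increase is at most $9^r\sum_{u\in E}p_u\le9^rY$, which proves (9).

Fix $k$ and consider the slack

$$D=\beta(X_k)-T_k=(b_k-T_k)+\beta(E_k).$$

It is an integer in $[0,B_n]$, so some $\sigma\in\Sigma$ satisfies $8n^2D\le\sigma\le16n^2D$. The corner $(k,\sigma)$ is relevant. Each $u\in E_k$ has $h_u\le8n^2\beta_u\le\sigma$, so $E$ does not hit this corner, and it is not bad.

Consequently Step 2 lists a faithful run for this corner. Let $H$ be its returned set and put $\Delta=\sigma/(16n^2)\le D$. By Lemma 4,

$$\beta(X_k\setminus H)\le4\sigma+D\le5\sigma=80n^2\Delta.$$

Lemma 1 now gives $\ell_k(X)\ge\beta(X_k)-D=T_k$. □

**Theorem 1.** *For problem (1) with leaving costs that satisfy (2) for a fixed $r$, Algorithm EpsGrid is a PTAS with running time $n^{O(1/\varepsilon)}L^{O(1)}$.*

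**Proof.** Every solution generated in Step 3 is feasible. Its nominal cost is at least its true cost, because $\ell$ and $\bar\ell$ bound the left load from below and above.

The set $X$ of Lemma 6 is feasible, since it contains $S$. Follow its decisions through Step 3. A taken item $k$ lies outside $S$ and has $\ell_k(X)\ge T_k$. By (6), it contributes at most $f_k(B_k-b_k)+\eta$.

Each upward rounding multiplies its argument by at most $1+\xi$. So at a left item $j$ we have $\bar\ell\le(1+\xi)^n\beta(X_j)$. As $(1+\xi)^{rn}\le e^{\delta/2}\le1+\delta$, this item contributes at most $(1+\delta)g_j(\beta(X_j))+\eta$. By (9), the nominal cost of $X$ is at most

$$Z^*+\delta U+(1+\delta)9^rY+n\eta\le Z^*+3\cdot9^r\delta U=Z^*+\varepsilon U/2\le2U.$$

A state with the same $(j,\ell,\bar\ell,z)$ and smaller $a$ admits all the same continuations at the same nominal cost. Hence the output has cost at most $Z^*+\varepsilon U/2$. If $Z^*\ge1$, then $U<2Z^*$ and this is at most $(1+\varepsilon)Z^*$. If $Z^*=0$, then $U=1$ and the output has cost $0$ by integrality.

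There are $L^{O(1)}$ guesses $U$ and $O(n^2L/\varepsilon)$ triples $(k,T,\sigma)$ for each. By Lemma 3, a triple gives at most $4n^2(2n)^Q$ runs, and each run gives $O(n^4)$ grid points. The variables $\bar\ell$ and $z$ take $O(nL/\varepsilon)$ and $O(n/\varepsilon)$ values, respectively. Since $Q=O(1/\varepsilon)$, the time bound follows. □

## 5. Limits of approximability

Part (a) below adapts the standard reduction for two-dimensional knapsack (Magazine & Chern, 1984; Kulik & Shachnai, 2010; Jansen et al., 2016). It uses a theorem of Pătraşcu and Williams (2010): under the Exponential Time Hypothesis (ETH), one cannot decide in time $q^{o(\kappa)}$ whether $\kappa$ out of $q$ given numbers, each of $O(\kappa\log q)$ bits, have a given sum.

**Theorem 2.**

*(a) Even for constant functions $g_j$, problem (1) has no FPTAS unless $P=NP$, and no PTAS with running time $L^{o(1/\varepsilon)}$ unless ETH fails.*

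*(b) If the constraints of (1) are replaced by two knapsack constraints with their own non-negative weights, then a $2^n$-approximation is NP-hard, even for $f_j\equiv0$ and linear $g_j$.*

*(c) Without (2), a $2^n$-approximation for (1) is NP-hard, even for $\alpha=\beta$ and $f_j\equiv0$.*

**Proof.** (a) Let $a_1,\dots,a_q$, $\kappa$ and $A\le\sum_ia_i$ be positive integers. Put $M=1+\sum_ia_i$ and $n=q+1$. For $j\le q$ set

$$\alpha_j=a_j,\quad\beta_j=M-a_j,\quad d_j=\textstyle\sum_ia_i-A,\quad f_j\equiv0,\quad g_j\equiv1.$$

Set $\alpha_n=\beta_n=1$, $d_n=d_q+1$ and $g_n\equiv\kappa+1$. Let $f_n(t)$ be $0$ for $t\le B_n-(\kappa M-A)$, and $\kappa+1$ otherwise.

A left set $S$ is feasible with cost at most $\kappa$ exactly when

$$n\notin S,\qquad|S|\le\kappa,\qquad a(S)\ge A,\qquad|S|M-a(S)\ge\kappa M-A.$$

For $n\notin S$, the three inequalities are equivalent to $|S|=\kappa$ and $a(S)=A$. A scheme run with $\varepsilon=1/(\kappa+1)$ decides whether such a set exists. Both claims follow.

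(b) Take a Partition instance $a_1,\dots,a_q$ with sum $2A$. Put $n=2q$ and $M=2^nq(q+2)+1$. For $1\le i\le q$ set

$$\beta_{2i-1}=M^i,\quad\beta_{2i}=1,\quad g_{2i-1}\equiv0,\quad g_{2i}(t)=M^{q-i}t.$$

The constraints are $\sum_ia_ix_{2i-1}\le A$ and $\sum_ia_ix_{2i}\le A$.

A partition gives a feasible solution that takes exactly one item of each pair $\{2i-1,2i\}$. If item $2i$ is left, its load is at most $q+2M^{i-1}\le(q+2)M^{i-1}$. The total cost is thus at most $q(q+2)M^{q-1}$.

Conversely, a feasible solution that takes at least one item of every pair yields a partition. If no partition exists, both items of some pair are therefore left, and the cost is at least $M^q$. The ratio of the two bounds exceeds $2^n$.

(c) For the same Partition instance, use $n=q+1$ items of weights $a_1,\dots,a_q,A+1$, and put all $d_k=A$. Let $g_j\equiv0$ for $j\le q$. Let $g_n(t)$ be $1$ for $t\le2A+1$, and $2^n+1$ otherwise. Item $n$ must be left. The optimum is $1$ if a partition exists, and $2^n+1$ if not. □

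Unless $P=NP$, part (c) rules out the FPTAS for general monotone costs that Halman et al. (2018) ask about in their conclusion. It also rules out the case of their Theorem 3 in which only the $f_j$ have restricted growth. Their Theorem 1 is not affected.

## 6. Extensions

Now let each item have a vector $\boldsymbol\beta_j$ of $m$ non-negative integer weights, where $m$ is fixed. For a left set $S$, consider

$$Z=\sum_{j\notin S}f_j\big(\boldsymbol\beta(N_j\setminus S)\big)+\sum_{j\in S}g_j\big(\boldsymbol\beta(S_j)\big),\qquad
\boldsymbol\beta(N_k\setminus S)\le\mathbf d_k,\quad 1\le k\le n.\tag{10}$$

Here $\mathbf d_k\ge\mathbf0$, and the functions are non-decreasing in each of their $m$ arguments.

### 6.1. Constant leaving costs

If each $g_j$ is a constant, the grid need not depend on the taking costs or the constraints.

**Lemma 7.** *Given non-negative integer weights $\beta_j$, constants $g_j\ge0$, $U>0$ and $\delta\in(0,1]$, one can compute in time $n^{O(1/\delta)}L^{O(1)}$ a grid of $n^{O(1/\delta)}$ points with the following property. For every $S$ with $g(S)\le U$ there is a set $E$ with $g(E)\le\delta U$ and*

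$$\ell_k(S\cup E)\ge\beta(S_k),\qquad1\le k\le n.$$

**Proof.** Put $Y=\delta U$, $Q=4/\delta$ and $p_j=g_j+Y/n$. For each corner $(k,\sigma)$ with $\sigma\in\{0,\beta_1,\dots,\beta_n\}$, use the following questionnaire. It goes through the items $e\le k$ with $\beta_e>\sigma$ in non-increasing order of weight, and asks "Is $e$ left?" at price $p_e$. The grid is the union of the sets $\mathcal G(H,\sigma)$ over all corners and all runs of charge at most $Q$, where $H$ is the set of items answered "yes". Lemma 3 bounds its size and the time.

Call a corner bad if the run that answers according to $S$ has charge greater than $Q$. Let the candidates be the items $u\notin S$, with heights $\beta_u$ and prices $p_u$. Let the marks be $(\beta_e,p_e)$ for $e\in S$, so that $W\le2U$.

Suppose that the bad corners cannot be hit at price at most $Y$, and take the corner and the function $\rho$ from Lemma 2. When $e\in S$ is asked about, each earlier item $u$ answered "no" has $p_u\ge\rho(\beta_u)\ge\rho(\beta_e)$. So the level is at least $\rho(\beta_e)$. By (5), the charge is at most $2W/Y\le Q$, a contradiction. Hence some $E\subseteq N\setminus S$ with $g(E)\le Y$ hits all bad corners.

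Put $X=S\cup E$ and fix $k$. Let $\sigma$ be the largest weight in $E_k$, or $0$ if $E_k$ is empty. The corner $(k,\sigma)$ is not hit by $E$, so the grid contains $\mathcal G(H,\sigma)$ for $H=\{e\in S_k:\beta_e>\sigma\}$. Since $\beta(X_k\setminus H)\le n\sigma$, Lemma 1 gives $\ell_k(X)\ge\beta(X_k)-\sigma\ge\beta(S_k)$. □

**Theorem 3.** *For fixed $m$, constant $g_j$ and arbitrary non-decreasing $f_j$, minimizing (10) admits a PTAS with running time $n^{O(m^2/\varepsilon)}L^{O(1)}$. In particular, so does minimizing the weighted number of tardy orders on $m$ dedicated machines.*

**Proof.** Guess $U$ as in Section 4, and apply Lemma 7 in each coordinate with $\delta=\varepsilon/(2m)$. Use a DP whose state after item $k$ is the vector $\boldsymbol\ell$ of rounded left loads. Allow a state only if $\boldsymbol\beta(N_k)-\boldsymbol\ell\le\mathbf d_k$. Taking item $k$ costs $f_k(\boldsymbol\beta(N_k)-\boldsymbol\ell)$, and leaving it costs $g_k$. There are $n^{O(m/\delta)}$ states. Each path gives a feasible solution whose cost is at most the length of the path.

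Add to an optimal left set the $m$ sets supplied by Lemma 7. The rounded loads of the union dominate the true left loads of the optimum in every prefix and coordinate. Its path is therefore allowed, and has length at most $Z^*+\varepsilon U/2$. A shortest path gives the required accuracy, as in Theorem 1. □

### 6.2. Maximization problem

The obstruction in Theorem 2(b) does not arise in maximization. Assume that, for a fixed positive integer $r$,

$$f_j(\mathbf a')\ge\theta^rf_j(\mathbf a)\quad\text{whenever }\mathbf a'\ge\theta\mathbf a,\ \ 0\le\theta\le1.\tag{11}$$

**Theorem 4.** *For fixed $m$ and $r$, functions $f_j$ that satisfy (11), and arbitrary non-decreasing $g_j$, maximizing (10) admits a PTAS.*

**Proof.** Let $S$ be optimal, $K=N\setminus S$ and $\mathbf a_j=\boldsymbol\beta(K_j)$. With $0/0=0$, define for $u\in K$

$$p_u=f_u(\mathbf a_u)+r\sum_{j\in K:\ j\ge u}f_j(\mathbf a_j)\sum_{c=1}^m\frac{\beta_{uc}}{a_{jc}}.$$

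Then $p(K)\le(1+rm)Z^*$. If a set $E\subseteq K$ is left in addition to $S$, the taken load at $j$ remains at least $\theta_j\mathbf a_j$, where $\theta_j=1-\max_c\sum_{u\in E_j}\beta_{uc}/a_{jc}$. By (11) and the inequality $\theta^r\ge1-r(1-\theta)$, the taking profit falls by at most $p(E)$.

Put $t=\lceil2m(1+rm)/\varepsilon\rceil$. Fix a coordinate $c$, with weights $\beta_j$, and use the corners of Lemma 7. Let the grid be the union of all $\mathcal G(H,\sigma)$ in which $H$ arises from $\{e\le k:\beta_e>\sigma\}$ by deleting fewer than $t$ items. It has $n^{t+O(1)}$ points.

Take the items of $K$ as candidates, with their weights as heights. Giving each the value $1/t$ fractionally covers all corners that are hit by at least $t$ candidates. By Property 1, these corners are hit by a set $E^c\subseteq K$ with $p(E^c)\le p(K)/t$. For each corner not hit by $E^c$, the grid contains $\mathcal G(\{e\in S_k:\beta_e>\sigma\},\sigma)$. The last paragraph of the proof of Lemma 7 thus gives $\ell_k(S\cup E^c)\ge\beta(S_k)$ for all $k$.

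Let $X=S\cup E^1\cup\dots\cup E^m$. Its rounded left loads dominate the true left loads of $S$, and it loses at most $\varepsilon Z^*/2$ of taking profit.

Extend the states in the proof of Theorem 3 by the taken loads, rounded down at each step to $\{0\}\cup\{\lceil(1+\xi)^i\rceil:i\ge0\}$, where now $\xi=\varepsilon/(2rn)$. Evaluate all profits at the rounded loads. The number of states is polynomial for fixed $\varepsilon$, and no path overestimates the true profit. By (11), rounding the taken loads preserves at least a fraction $(1+\xi)^{-rn}\ge1-\varepsilon/2$ of the taking profit. The path of $X$ is allowed and has value at least $(1-\varepsilon/2)^2Z^*\ge(1-\varepsilon)Z^*$, so a longest path suffices. □

## 7. Conclusion

With arbitrary non-decreasing taking costs and leaving costs of fixed polynomial growth, the approximability of take-or-leave minimization depends on the number of weights. One weight admits the FPTAS of Halman et al. (2018). Separate weights for costs and constraints admit a PTAS but, unless $P=NP$, no FPTAS. A further constraint weight makes even a $2^n$-approximation NP-hard.

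The scheme is of theoretical interest, since its exponent is $2^{O(r)}/\varepsilon$. It remains open whether the dependence on $r$ can be reduced, and whether the exponent in Theorem 3 can be lowered to $O(m/\varepsilon)$. We also do not know whether (1) has a PTAS if the leaving costs depend on both the $\alpha$-load and the $\beta$-load.
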